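# Tail Density Estimation for Nonparametric Regression Models with Light-Tailed Parametric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

When regression noise has a parametric law, the density of the response can be estimated at rate $\sqrt n$ on bounded intervals. We ask how far beyond the data it can be estimated with small *relative* error. The regression function is $s$-Hölder on $[0,1]^d$, and the unknown design density is bounded away from zero and infinity. For smooth light-tailed noise known up to scale and $s>d/4$, we find the minimax rate for the log density at every sufficiently large point $y$, with no logarithmic gap. For normal noise with known variance and any $s>0$, the relative error can be made to vanish uniformly over the model if and only if $y=o(\min\{n^{s/(2s+d)},n^{1/d}\})$. From the responses alone, the corresponding limit has order $(\log n)^2/(\log\log n)^3$. For the same noise and $s\le1$, we also find the exact asymptotic minimax risk whenever $y/n^{s/(2s+d)}\to\infty$.

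**JEL Codes:** C13; C14.

**Keywords:** Density estimation; Exact minimax constant; Nonparametric regression; Normal mixtures; Tail extrapolation.

## 1 Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair satisfying

$$Y=\mu(X)+e,\qquad e=\sigma\varepsilon, \tag{1}$$

where $\mu$ is unknown and $\varepsilon$, independent of $X$, has a known law. Writing $f_e(\cdot|\sigma)$ for the noise density, the response has density

$$f_Y(y)=\mathbb E f_e(y-\mu(X)|\sigma). \tag{2}$$

Zhao and Hernandez-Bejarano (2026) substitute estimates of $\mu$ and of the noise parameter into (2). For scalar $X$ and twice differentiable $\mu$, they prove a $\sqrt n$ functional central limit theorem on bounded intervals. Related $\sqrt n$ results hold for nonparametric noise under conditions on $\mu$ [Escanciano and Jacho-Chávez (2012); Schick and Wefelmeyer (2013)].

These results control absolute error, so they are uninformative once $f_Y(y)$ falls below $n^{-1/2}$. Absolute error also understates the value of the covariates: a normal mixture can be estimated from the responses alone within a logarithmic factor of the parametric rate [Kim (2014)]. Yet (2) holds at every $y$, including points far beyond the largest observation. How far out can it be used? We call the order of $y$ at which vanishing relative error becomes impossible the *horizon*.

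Our first goal is the minimax rate for $\log f_Y(y)$ as a function of both $n$ and $y$. Theorem 1 gives it for smooth light-tailed noise and Hölder smoothness $s>d/4$. For normal noise, Corollary 1 gives the horizon for every $s>0$. It is a power of $n$, although the largest response is only of order $\sqrt{\log n}$.

The second goal is the exact risk beyond the horizon. For normal noise with known variance, this amounts to estimating $\log\int e^{\beta\mu(x)}dx$ with $\beta=y/\sigma^2$. The closest earlier work falls into three groups.

- For fixed $\beta$ the functional is smooth, as in Bickel and Ritov (1988) and Birgé and Massart (1995). Lepski et al. (1999) treat the related $L_p$ norms for fixed $p$.
- At $\beta=\infty$ the problem becomes estimation of $\max\mu$. Lepski (1993) found the exact constant for a univariate signal in white noise. For sup-norm loss, see Korostelev (1993), Donoho (1994) and Bertin (2004).
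- Holzmüller and Bach (2025) track the dependence on $\beta$ when the function is evaluated without noise.

Theorem 2 gives the exact constant from noisy data, for $s\le1$, every dimension, and every $\beta\gg n^{s/(2s+d)}$. Estimation of the maximum is its limiting case.

The third goal is to measure what the covariates contribute. For normal noise with known variance, Theorem 3 shows that discarding them reduces the horizon to order $(\log n)^2/(\log\log n)^3$.

Section 2 states the results, and Section 3 illustrates them in one dimension. Appendix A contains the proofs.

## 2 Main results

We write $a\asymp b$ if $a/b$ is bounded away from zero and infinity uniformly in $n$ and $y$. The norm $|\cdot|$ is Euclidean, and $r=\min(s,1)$.

### 2.1 The minimax rate at all large $y$

**Assumption 1.** (i) $X$ has an unknown density on $[0,1]^d$ with $f_-\le f_X\le f_+$, where $0<f_-<1<f_+$. (ii) $\mu\in\mathcal H(s,L)$. That is, with $\ell=\lceil s\rceil-1$, its partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. (iii) Either $\sigma$ is known, and we put $\iota=0$, or it ranges over a nondegenerate compact interval in $(0,\infty)$, and we put $\iota=1$.

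**Assumption 2.** $\varepsilon$ has mean zero, variance one, and a known density $e^{-V}$ with $V\in C^\infty(\mathbb R)$. For some $\alpha>1$ and $c>0$, we have $|V^{(j)}(z)|\le C_j(1+|z|)^{\alpha-1}$ for all $j\ge1$, and $zV'(z)\ge c|z|^\alpha$ for large $|z|$.

The normal law has $\alpha=2$. Standardizing a density proportional to $\exp\{-(1+z^2)^{\alpha/2}\}$ gives an example for each $\alpha>1$.

Fix $\gamma\in(0,1/2)$ and define the minimax risk

$$R_n(y)=\inf\Big\{t>0:\ \text{some estimator }\hat f\text{ has }\inf\mathbb P\big(e^{-t}\le \hat f/f_Y(y)\le e^{t}\big)\ge1-\gamma\Big\},$$

where the inner infimum is over Assumption 1. Thus $2R_n(y)$ is the optimal length of a fixed-length confidence interval for $\log f_Y(y)$.

Let $\lambda=y^{\alpha-1}$, which is the order of the noise score at $y$. Put

$$\omega=\sqrt{\lambda^{d/r}/n},\qquad \lambda_1=n^{\frac r{2s+d}},\qquad \lambda_2=n^{\frac s{2s+d}},\qquad \lambda_3=\lambda_2(\log n)^{\frac{s+d}{2s+d}},$$

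and define the continuous function

$$\rho_n(\lambda)=\begin{cases}\sqrt{\lambda^{d/r}/n},&1\le\lambda\le\lambda_1,\\ n^{-s/(2s+d)},&\lambda_1<\lambda\le\lambda_2,\\ (\lambda/n)^{s/(s+d)},&\lambda_2<\lambda\le\lambda_3,\\ (\log n/n)^{s/(2s+d)},&\lambda>\lambda_3.\end{cases} \tag{3}$$

To construct the estimators, partition $[0,1]^d$ into cubes of side $h$. Let $\hat\mu$ be the least squares polynomial of degree at most $\ell$ on each cube. By linearity, $\hat\mu=\bar\mu+\xi$, where $\bar\mu$ is the fit to the values $\mu(X_i)$ and $\xi$ is the fit to the errors.

Fix a smooth bounded function $\tau$, with bounded derivatives, such that $\tau(t)=t$ on $[-L,L]$. Put $g(t)=f_e(y-\tau(t)|\sigma)$. With $\mathbb E_X$ denoting expectation given all covariates, define $\kappa_{ij}$ by the expansion at $u=0$

$$1/\mathbb E_X e^{u\xi(X_i)}=\sum_{j\ge0}\kappa_{ij}u^j. \tag{4}$$

These coefficients are known functions of the covariates and $\sigma$. The estimators are

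$$\hat f_Y(y)=\frac1n\sum_{i=1}^n\sum_{j=0}^{J-1}\kappa_{ij}\,g^{(j)}(\hat\mu(X_i)),\qquad \check f_Y(y)=\int_{[0,1]^d}g(\hat\mu(x))\,dx. \tag{5}$$

If $\sigma$ is unknown, replace $\sigma^2$ by $\hat\sigma^2$, the residual sum of squares divided by the residual degrees of freedom in the fit with $1/h=\lfloor(n/\log^2n)^{1/d}\rfloor$. Clip $\hat\sigma$ to the parameter interval.

**Theorem 1.** *Suppose Assumptions 1–2 hold and $s>d/4$. There are $n_0$ and $y_0\ge1$ such that, for all $n\ge n_0$ and $y\ge y_0$,*

$$R_n(y)\asymp \lambda\rho_n(\lambda)+\min(1,\omega)+\iota\,\frac{y\lambda}{\sqrt n}. \tag{6}$$

*The rate is attained by one of the estimators in (5). The lower bound holds for every $s>0$.*

Three features of (6) deserve comment.

(A) *Sources of error.* The three terms are the costs of not knowing $\mu$, $f_X$ and $\sigma$. They correspond to the three covariance components of Zhao and Hernandez-Bejarano (2026). These components have the same order on bounded intervals but separate in the tail.

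(B) *Four regimes.* As $y$ grows, the average in (2) concentrates near the maximizers of $\mu$, on a set whose volume can be as small as order $\lambda^{-d/r}$. This moves $\rho_n$ from the parametric rate to the pointwise regression rate. After $\lambda_2$, a peak hidden among many possible locations can dominate (2). After $\lambda_3$, the supply of locations is exhausted and the sup-norm rate appears.

(C) *When plugging in suffices.* The proof uses $J=\lceil4s/(4s-d)\rceil$, which equals 2 when $s\ge d/2$. Since $\kappa_{i0}=1$ and $\kappa_{i1}=0$, no correction is then made. For larger $J$, the correction follows the idea of unbiased estimation under measurement error [Stefanski (1989)].

### 2.2 The normal case: horizon and exact risk

Call $f_Y(y_n)$ *estimable in ratio* if some estimator satisfies $\hat f/f_Y(y_n)\to1$ in probability, uniformly over Assumption 1.

**Corollary 1.** *Suppose Assumption 1 holds with any $s>0$, the noise is normal, and $y_n\ge y_0$. Then $f_Y(y_n)$ is estimable in ratio if and only if $y_n=o(y_n^*)$, where*

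$$y_n^*=\begin{cases}\min\{n^{s/(2s+d)},\,n^{1/d}\},&\sigma\text{ known},\\ \min\{n^{s/(2s+d)},\,n^{1/d},\,n^{1/4}\},&\sigma\text{ unknown}.\end{cases}$$

The horizon contains no logarithm, although the rate for estimating $\max\mu$ does. To describe the risk beyond it, let

$$p=2+\frac ds,\qquad D=\frac{f_-}{2^d\sigma^2L^{d/s}}\int_{\mathbb R^d}(1-|z|^s)_+^2\,dz,\qquad I(a)=nDa^p,\qquad H=\frac{\log n}{2s+d}.$$

**Theorem 2.** *Suppose Assumption 1 holds with $0<s\le1$, and the noise is normal with known $\sigma$. If $y_n/n^{s/(2s+d)}\to\infty$, then for every $\gamma\in(0,1/2)$,*

$$R_n(y_n)=\frac{1+o(1)}2\,\Psi_n,\qquad \Psi_n=\max\Big\{\frac{y_na}{\sigma^2}-I(a):\ a\ge0,\ I(a)\le H\Big\}. \tag{7}$$

The maximum is attained at

$$a_n=\min\Big\{\Big(\frac{y_n}{p\sigma^2nD}\Big)^{\frac s{s+d}},\ \Big(\frac H{nD}\Big)^{\frac s{2s+d}}\Big\}. \tag{8}$$

Formula (7) can be read as follows. A peak of height $a$ carries Kullback–Leibler information $I(a)$, so it can be hidden among about $e^{I(a)}$ locations. The peak raises the log density by about $y_na/\sigma^2$, less the logarithm of that number. An edge of the cube offers about $e^H$ locations. When this constraint binds, $a_n$ stops growing with $y_n$. This resembles freezing in the random energy model [Derrida (1981)], whose role in signal estimation is discussed by Merhav et al. (2010).

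**Remark 1.** Edges are least favorable in every dimension. Moving a peak from an edge to a $j$-dimensional face multiplies its information by $2^{j-1}$, but multiplies the log number of locations only by $j$. For $d=1$, the second entry in (8) is Korostelev's (1993) sup-norm risk with sample size $nf_-$.

### 2.3 The horizon without covariates

Let $R_n^Y(y)$ be defined as $R_n(y)$, using only estimators based on $Y_1,\dots,Y_n$. Put

$$y_n^\circ=(\log n)^2/(\log\log n)^3.$$

**Theorem 3.** *Suppose Assumption 1 holds with any $s>0$, and the noise is normal with known $\sigma$. There are constants $0<c<C<\infty$ with the following properties.*

*(i) Some estimator $\tilde f_Y$ based on the responses satisfies $\sup_{|y|\le cy_n^\circ}|\tilde f_Y(y)/f_Y(y)-1|\to0$ in probability, uniformly over the model.*

*(ii) If $y_n\ge Cy_n^\circ$, then $R_n^Y(y_n)\to\infty$.*

The proof uses Hermite moment estimates and moment matching, as in Wu and Yang (2020). The responses reveal about $K=\log n/\log\log n$ moments of $\mu(X)$. Smoothness of $\mu$ forces a polynomial amount of mass near its maximum. Together these give the threshold $K^2/\log K$.

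## 3 An illustration

Take normal noise, $d=1$ and $s=2$, the dimension and smoothness studied by Zhao and Hernandez-Bejarano (2026). Table 1 evaluates (6).

**Table 1:** Order of $R_n(y)$ for $d=1$, $s=2$ and normal noise.

| Range of $y$ | $\sigma$ known | $\sigma$ unknown |
|---|---|---|
| $y_0$ to $n^{1/5}$ | $y^{3/2}n^{-1/2}$ | $y^2n^{-1/2}$ |
| $n^{1/5}$ to $n^{2/5}$ | $yn^{-2/5}$ | $y^2n^{-1/2}$ |
| $n^{2/5}$ to $n^{2/5}(\log n)^{3/5}$ | $y^{5/3}n^{-2/3}$ | $y^2n^{-1/2}$ |
| beyond $n^{2/5}(\log n)^{3/5}$ | $y(\log n/n)^{2/5}$ | $y^2n^{-1/2}$ |

The horizon is $n^{2/5}$ with known variance and $n^{1/4}$ with unknown variance.

The rate in the last column is unavoidable even when $\mu\equiv0$ is known. With unknown variance, the nonparametric mean therefore costs nothing in rate at any $y\ge y_0$. By (3) and (6), this holds for normal noise exactly when $d\le2\min(s,1)$. In particular, it fails for $d\ge3$ at every finite smoothness.

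All these results require the noise law to be correctly specified in the tail, and the estimators use knowledge of the model class. For $s\le d/4$ we have found the normal horizon, but do not claim that the lower bound in (6) is sharp throughout.

## Appendix A Proofs

Positive constants $c,C$ may change between lines and depend only on $\gamma$, $\tau$ and the model class. The sample size is large, and $O_p$ and $o_p$ statements are uniform over the model and the stated range of $y$. Bandwidths in (5) are rounded so that $1/h$ is an integer. Put

$$k=nh^d,\qquad \epsilon_n=\iota\{n^{-1/2}+(\log^2n/n)^{2s/d}\},\qquad w(x)=g(\mu(x))/f_Y(y).$$

We begin with two lemmas. The error bounds for (5) are deferred to Lemmas 3–5.

**Lemma 1.** *For $y\ge y_0$ and each fixed $j\ge0$:*

*(i) On $\mathbb R$, $|g^{(j)}|\le C\lambda^jg$ and $|\partial_\sigma g^{(j)}|\le Cy\lambda^{j+1}g$. In particular, $g(t+u)\le e^{C\lambda|u|}g(t)$.*

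*(ii) On $[-L,L]$, $(\log g)'\ge c\lambda$ and $\partial_\sigma\log g\ge cy\lambda$.*

*(iii) $\mathbb Ew(X)=1$ and $\mathbb Ew^2(X)\le\sup w\le Cn\omega^2$.*

*Proof.* With $z=(y-\tau(t))/\sigma\asymp y$, we have $(\log g)'=V'(z)\tau'(t)/\sigma$ and $\partial_\sigma\log g=\{zV'(z)-1\}/\sigma$. These functions and their $t$-derivatives are $O(\lambda)$ and $O(y\lambda)$, respectively. This gives (i), and the lower bound on $V'$ gives (ii).

Since $|\mu(x)-\mu(x')|\le C|x-x'|^r$, part (i) gives $w\ge cw(x)$ within distance $\lambda^{-1/r}$ of $x$. That neighborhood has probability at least $c\lambda^{-d/r}$. Together with (2), this proves (iii). ♢

**Lemma 2.** *Let $P_0,\dots,P_N$ be sample laws in the model, with response densities $f_0,\dots,f_N$. Put $\bar P=N^{-1}\sum_{j\ge1}P_j$.*

*(i) If $f_j(y)\ge e^\Delta f_0(y)$ for all $j\ge1$ and $\mathrm{TV}(P_0,\bar P)<1-2\gamma$, then $R_n(y)\ge\Delta/2$.*

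*(ii) Suppose the laws share $f_X$ and $\sigma$, and the sets $\{\mu_j\ne\mu_0\}$ are disjoint. With $\Lambda_j=dP_j/dP_0$, every $T>0$ satisfies*

$$\mathrm{TV}(P_0,\bar P)\le\max_{j\ge1}P_j(\Lambda_j>T)+\sqrt{T/N}.$$

*Proof.* (i) Otherwise, for some estimator, the test $\mathbf 1\{\hat f>e^{\Delta/2}f_0(y)\}$ has both error probabilities at most $\gamma$. This contradicts the bound on total variation.

(ii) Under $P_0$ and given the covariates, the $\Lambda_j$ are independent with mean one. The average of $\Lambda_j\mathbf 1\{\Lambda_j\le T\}$ has conditional variance at most $T/N$. Truncation changes both the average and its conditional mean by at most $\max_jP_j(\Lambda_j>T)$ in $L_1(P_0)$. Now apply the triangle inequality to $2\,\mathrm{TV}=\mathbb E_0|N^{-1}\sum_j\Lambda_j-1|$. ♢

**Proof of Theorem 1.** Denote the right side of (6) by $B$.

*Upper bound.* Since $s>d/4$, we have $\epsilon_n\le C\iota/\sqrt n$. Suppose first that $B<1$, so that $\lambda<\lambda_2$ and $\omega<1$.

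If $\lambda\le\lambda_1$, put

$$\nu=n\lambda^{-(2s+d)/r}\ge1,\qquad \vartheta=1-\frac d{4s},\qquad h\asymp\lambda^{-1/r}\nu^{-1/(4s)},\qquad J=\lceil1/\vartheta\rceil.$$

Then $\omega=\lambda^{-s/r}\nu^{-1/2}$ and $k\asymp\lambda^{2s/r}\nu^\vartheta\ge cn^c$. Because $s\ge r$,

$$\lambda h^s\le C,\qquad\lambda\omega\le1,\qquad\lambda^{s/r}h^{2s}\asymp\omega,\qquad\lambda^2/k\le C(\lambda\omega)^{2\vartheta}.$$

Lemma 4 therefore gives $\hat f_Y(y)/f_Y(y)-1=O_p(B)$. If $\lambda_1<\lambda<\lambda_2$, the same lemma gives this conclusion with $h\asymp n^{-1/(2s+d)}$.

Consequently $R_n(y)\le CB$ whenever $B\le\eta_0$, for a sufficiently small constant $\eta_0>0$. If $B>\eta_0$, use $\check f_Y$ with $h^s\asymp\rho_n(\max\{\lambda,\lambda_2\})$. Lemma 5 bounds its log error by $O_p(1+B)=O_p(B)$.

*Lower bound.* We have $\mathbb EV'(\varepsilon)=0$ and $\mathbb E\{\varepsilon V'(\varepsilon)\}=1$. By Taylor's formula, changing $\mu$ to $\tilde\mu$ gives Kullback–Leibler divergence at most $Cn\int(\mu-\tilde\mu)^2$. Changing $\sigma$ to $\tilde\sigma$ gives at most $Cn(\sigma-\tilde\sigma)^2$.

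Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $[-1,1]^d$ and vanishes outside $(-2,2)^d$. For $h\le1$ and $0\le a\le ch^s$, all translates of $a\psi(\cdot/h)$ belong to $\mathcal H(s,L/2)$. Below, $c_1$ and $\eta$ are small constants, and the design is uniform unless stated otherwise. Steps 1–3 use Pinsker's inequality and Lemma 2(i) with $N=1$.

*Step 1: the scale.* If $\iota=1$, take $\mu=0$ and two scales at distance $\eta/\sqrt n$. Lemma 1(ii) gives $R_n(y)\ge cy\lambda/\sqrt n$.

*Step 2: one peak.* Let $\mu_0(x)=-c_1\sum_lx_l^r\in\mathcal H(s,L/2)$ and $A=[0,\lambda^{-1/r}]^d$. By Lemma 1, $f_0(y)\le Cg(0)\lambda^{-d/r}$, and $g(\mu_0)\ge cg(0)$ on $A$. Thus the weight $w$ corresponding to $\mu_0$ satisfies $\int_Aw\ge c$.

Take $\mu_1=\mu_0+a\psi(\cdot/h)$, where

$$h=\max\{\lambda^{-1/r},n^{-1/(2s+d)}\},\qquad a=\eta(nh^d)^{-1/2}=\eta\rho_n(\min\{\lambda,\lambda_2\})\le\eta h^s.$$

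The divergence is at most $C\eta^2$. By Lemma 1(ii) and Jensen's inequality, $\log\{f_1(y)/f_0(y)\}\ge c\lambda a\int_Aw$. Hence $R_n(y)\ge c\lambda\rho_n(\lambda)$ for $\lambda\le C_1\lambda_2$, with any fixed $C_1$.

*Step 3: the design.* If $\lambda\le\lambda_1$, Step 2 already gives $R_n(y)\ge c\omega$. Otherwise the volume $|A|=1/(n\omega^2)$ tends to zero. Keep $\mu_0$ and change the design density to $1+t(\mathbf 1_A-|A|)$, with $t=\eta\min(1,\omega)$. The divergence is at most $nt^2|A|\le\eta^2$. The response density at $y$ is multiplied by $1+t(\int_Aw-|A|)\ge1+ct$. Hence $R_n(y)\ge c\min(1,\omega)$.

*Step 4: a hidden peak.* Let $\lambda>C_1\lambda_2$, $h=\eta\rho_n(\lambda)^{1/s}$ and $u=nh^{2s+d}$. We choose a large constant $C_2$, then a small $\eta$, then a large $C_1$. By (3),

$$1\le u\le\min\{\eta^{s+d}\lambda h^s,\ \eta^{2s+d}\log n\}. \tag{9}$$

Put $M=\lceil e^{C_2u}\rceil$, $N=M^d$ and $b=4Mh$. By (9), $b\le1$ for small $\eta$. Partition $[0,b]^d$ into $N$ equal cubes with centers $z_j$, and set

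$$\mu_0(x)=-c_1\sum_l(x_l-b)_+^s,\qquad\mu_j(x)=\mu_0(x)+c_1h^s\psi\{(x-z_j)/h\}.$$

All these functions belong to $\mathcal H(s,L)$. Since $\mathbb E_j(\log\Lambda_j)_-\le1$, the divergence bound gives $\mathbb E_j(\log\Lambda_j)_+\le Cu$. Markov's inequality and Lemma 2(ii), with $T=\sqrt N$, give

$$\mathrm{TV}(P_0,\bar P)\le C/C_2+e^{-C_2/4}<1-2\gamma.$$

Lemma 1(ii) and $\lambda h^s\ge1$ yield

$$f_0(y)\le g(0)(b+C\lambda^{-1/s})^d\le Cg(0)Nh^d,\qquad f_j(y)\ge g(0)h^de^{c\lambda h^s}.$$

The log ratio is at least $c\lambda h^s-CC_2u\ge c\lambda h^s/2$, by (9). Thus $R_n(y)\ge c\lambda\rho_n(\lambda)$ in the remaining range. No lower bound used $s>d/4$. ♢

**Proof of Corollary 1.** Here $\lambda=y_n$. Estimability in ratio implies $R_n(y_n)\to0$. The lower bound in (6) then forces $\lambda=o(\lambda_2)$, $\lambda=o(n^{r/d})$ and $\iota\lambda^2=o(\sqrt n)$. These conditions are equivalent to $y_n=o(y_n^*)$, since $\lambda_2\le n^{r/d}\le n^{1/d}$ when $s\le1$.

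Conversely, Lemma 4 with $J=1$ and $h\asymp n^{-1/(2s+d)}$ bounds the relative error by $O_p(\omega+\lambda/\lambda_2+\lambda^2\epsilon_n)$. This tends to zero because $\lambda_2^2(\log^2n/n)^{2s/d}\to0$. ♢

**Proof of Theorem 2.** Put $\beta=y_n/\sigma^2$ and $F=\log\int e^{\beta\mu(x)}dx$. The bounds on $\mu$ and $f_X$ give

$$\log f_Y(y_n)=-y_n^2/(2\sigma^2)+F+O(1). \tag{10}$$

Let $u=I(a_n)$, $\delta=n^{-1/(2s+d)}=e^{-H}$ and $h=(a_n/L)^{1/s}$. By (8), $u\le H$ and $pu\le\beta a_n$, with equality in at least one of these. Also,

$$u\to\infty,\quad\Psi_n=\beta a_n-u\asymp\beta a_n,\quad(h/\delta)^{2s+d}\asymp u,\quad\beta\delta^s\to\infty,\quad\beta\delta^s=o(\Psi_n). \tag{11}$$

*Lower bound.* Fix $\eta\in(0,1/2)$. Put $a=(1-\eta)a_n$ and $N=\lceil e^{(1-\eta)u}\rceil$. By (11) and $u\le H$, we have $Nh\to0$. For $1\le j\le N$, define

$$z_j=(2jh,0,\dots,0),\qquad b_j(x)=(a-L|x-z_j|^s)_+.$$

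With $t=2^{1/s}h$, let $S=[0,(2N+1)h+t]\times[0,h+t]^{d-1}$. Take $f_X=f_-$ on $S$ and constant elsewhere. This is admissible because $|S|\to0$. Set

$$\mu_0(x)=-\frac L{2d}\,\mathrm{dist}(x,S)^s,\qquad\mu_j=\mu_0+b_j.$$

The Hölder constants of $\mu_0$ and $b_j$ are at most $L/2$ and $L$. Both functions can change between $x$ and $x'$ only if one point is in the support of $b_j$ and the other is outside $S$. In that case $|x-x'|\ge t$, so $a\le L|x-x'|^s/2$. Hence $\mu_j\in\mathcal H(s,L)$.

Since $\beta h^s\to\infty$, we have $\int e^{\beta\mu_0}\le CNh^d$ and $\int e^{\beta\mu_j}\ge ce^{\beta a}\beta^{-d/s}$. By (10),

$$\log\{f_j(y_n)/f_0(y_n)\}\ge\beta a-\log N-C\log(\beta a_n)=(1-\eta-o(1))\Psi_n.$$

Exactly two of the $2^d$ orthants of each peak lie in the cube. Under $P_j$, therefore, $\log\Lambda_j$ has mean $I(a)\le(1-\eta)^3u$ and variance $O(u)$. Chebyshev's inequality and Lemma 2(ii), with $\log T=(1-\eta)^2u$, give $\mathrm{TV}(P_0,\bar P)\to0$. Apply Lemma 2(i) and let $\eta\downarrow0$.

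*Upper bound.* We use the optimal recovery kernel of Korostelev (1993) and Donoho (1994), with a height that depends on $\beta$, the local design, and the position in the cube.

*Step 1: the estimator.* Let $\mathcal G$ be the centers of a partition into $\lceil1/\delta\rceil^d$ equal cubes. For $x\in\mathcal G$, define the convex, continuously differentiable function

$$I_x(a)=\frac1{2\sigma^2}\sum_i(a-L|X_i-x|^s)_+^2.$$

Let $j(x)$ count the coordinates of $x$ in $[4^{1/s}h,1-4^{1/s}h]$, and put $H_x=j(x)H+\sqrt u$. At most $C\delta^{-j}(h/\delta)^{d-j}$ grid points have $j(x)=j$. Therefore

$$\sum_{x\in\mathcal G}e^{-H_x}\le Cue^{-\sqrt u}\to0. \tag{12}$$

Let $a_x$ be the smallest $a>0$ at which $I_x'(a)=\beta$ or $I_x(a)=H_x$. Write

$$u_x=I_x(a_x),\qquad\beta_x=I_x'(a_x)\in(0,\beta],\qquad q_{ix}=\frac{(a_x-L|X_i-x|^s)_+}{\sigma^2\beta_x}.$$

Then $\sum_iq_{ix}=1$. Define

$$U_x=\sum_iq_{ix}(Y_i+L|X_i-x|^s),\qquad\hat F=\log\Big(\frac1{|\mathcal G|}\sum_{x\in\mathcal G}e^{\beta U_x}\Big).$$

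By (10), it suffices to prove

$$-o_p(\Psi_n)\le\hat F-F\le\Psi_n+o_p(\Psi_n), \tag{13}$$

for then $\exp\{-y_n^2/(2\sigma^2)+\hat F-\Psi_n/2\}$ attains (7).

*Step 2: the weights.* For $a\le4a_n$, the cube contains at least $2^{j(x)}$ orthants of the ball of radius $(a/L)^{1/s}$ about $x$. Thus $2^{j(x)-1}I(a)\le\mathbb EI_x(a)\le CI(a)$.

Fix $\eta\in(0,1/2)$. With probability tending to one,

$$(1-\eta)2^{j(x)-1}I(a)\le I_x(a)\le CI(a)\quad\text{for all }x\in\mathcal G,\ \delta^s\le a\le4a_n. \tag{14}$$

Indeed, the summands of $I_x(a)$ are at most $Ca^2$, and $\mathbb EI_x(a)\ge ca^2n\delta^d$. Bernstein's inequality bounds the probability of any fixed relative deviation by $2\exp(-cn\delta^d)$. Take a union bound over $x$ and over $O(\log n)$ heights at which $\mathbb EI_x$ forms a sufficiently fine geometric progression. Monotonicity covers the intermediate heights.

Work on the event (14). We have $I_x(2\delta^s)\le C<H_x$ and, by convexity, $I_x'(\delta^s)\le C\delta^{-s}<\beta$. Hence $a_x\ge\delta^s$.

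Since $p\ge d+2\ge3$, we also have $I_x(4a_n)\ge4^{p-1}u>4pu$. If $u=H$, this exceeds $(d+1)H\ge H_x$. If $pu=\beta a_n$, convexity gives $I_x'(4a_n)>\beta$. In both cases $a_x\le4a_n$. Finally, $a_x\beta_x\ge u_x$ and (14) give

$$q_{ix}\le Ca_x^2/u_x\le C/(n\delta^d)=C\delta^{2s}. \tag{15}$$

*Step 3: the left side of (13).* Given the covariates, $Z_x=\beta_x\sum_iq_{ix}e_i$ is $N(0,2u_x)$. The Hölder condition gives $U_x\ge\mu(x)+Z_x/\beta_x$, and (15) gives $\mathbb E_X|Z_x/\beta_x|\le C\delta^s$.

Replacing the integral in $F$ by the grid average changes $F$ by $O(\beta\delta^s)$. Jensen's inequality, with grid weights proportional to $e^{\beta\mu(x)}$, now gives $\hat F\ge F-O_p(\beta\delta^s)$. This suffices by (11).

*Step 4: the right side of (13).* With $m_x=\sum_iq_{ix}\mu(X_i)$, we have the identity

$$U_x=m_x+a_x+(Z_x-2u_x)/\beta_x.$$

If $\beta_x<\beta$, then $u_x=H_x$, and the conditional probability that $Z_x>2u_x$ is at most $e^{-H_x}$. By (12), with probability tending to one none of these exceedances occurs. Then every grid point satisfies

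$$\beta U_x\le\beta m_x+\beta a_x+Z_x-2u_x.$$

Since $\mathbb E_Xe^{Z_x-2u_x}=e^{-u_x}$, Markov's inequality gives

$$\hat F\le\log\Big(\frac1{|\mathcal G|}\sum_xe^{\beta m_x}\Big)+\max_x(\beta a_x-u_x)+O_p(1). \tag{16}$$

Each observation has positive weight at no more than $C(h/\delta)^d\le Cu$ grid points. Jensen's inequality and (15) therefore give

$$\frac1{|\mathcal G|}\sum_xe^{\beta m_x}\le\frac{Cu}n\sum_ie^{\beta\mu(X_i)}=O_p(ue^F).$$

So the first term in (16) is at most $F+o_p(\Psi_n)$.

It remains to bound the maximum. If $j(x)=0$, then $I(a_x)\le4\sqrt u=o(u)$, so $\beta a_x=o(\Psi_n)$. If $j=j(x)\ge1$, then $j\le2^{j-1}$ and (14) give

$$(1-\eta)2^{j-1}I(a_x)\le u_x\le jH+\sqrt u\le(1+\eta)2^{j-1}H.$$

Thus $a'=a_x(1-\eta)/(1+\eta)$ satisfies $I(a')\le\min(H,u_x)$, and

$$\beta a_x-u_x\le\beta a'-I(a')+8\eta\beta a_n\le\Psi_n+8\eta\beta a_n.$$

The estimator does not depend on $\eta$. Letting $\eta\downarrow0$ proves (13). ♢

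**Proof of Theorem 3.** Write $\beta=y/\sigma^2$. Let $\mathcal Q$ be the set of laws of $\mu(X)$ in the model, and let $m_j(Q)=\int t^j\,dQ(t)$.

(i) Put $K=\lfloor\log n/(4\log\log n)\rfloor$. Let $\mathrm{He}_j(z)=\mathbb E(z+\mathrm iZ)^j$, with $Z\sim N(0,1)$, be the Hermite polynomials. The estimate

$$\hat m_j=\frac1n\sum_i\sigma^j\mathrm{He}_j(Y_i/\sigma)$$

is unbiased for the $j$-th moment of $\mu(X)$. Its variance is at most $(Cj)^j/n\le n^{-3/4}$ for $1\le j\le K$. With probability at least $1-Kn^{-1/4}$, all $K$ errors are therefore at most $n^{-1/4}$.

Fix a sequence in $\mathcal Q$ whose vectors of the first $K$ moments are dense among those of $\mathcal Q$. Let $\hat Q$ be its first member with $\max_{j\le K}|m_j(\hat Q)-\hat m_j|\le2n^{-1/4}$, or its first member if none qualifies. Let $\tilde f_Y$ be the density of $\hat Q*N(0,\sigma^2)$.

It suffices to compare two laws $Q,Q'\in\mathcal Q$ whose first $K$ moments differ by at most $3n^{-1/4}$. By symmetry take $y\ge0$. Label the laws so that the right endpoint $b$ of the support of $Q$ is at least that of $Q'$. The ratio of the two response densities is $\int\varphi\,dQ'/\int\varphi\,dQ$, where

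$$\varphi(t)=\exp\{\beta(t-b)-t^2/(2\sigma^2)\}.$$

Put $A=2d/r+3$. If $c$ is small, $y\le cy_n^\circ$ implies $\beta\le K^2/(LA^2\log K)$. Integrating over a ball of radius $K^{-2/r}$ about a maximizer of the regression function that generates $Q$ gives

$$\int\varphi\,dQ\ge cK^{-2d/r}. \tag{17}$$

We use Bernstein's theorem [Trefethen (2013), Theorem 8.2]. A function that is analytic and bounded by $M$ inside the Bernstein ellipse of an interval, with parameter $e^\eta$, is uniformly within $2Me^{-K\eta}/(e^\eta-1)$ of a polynomial of degree at most $K$ on that interval.

Apply this on $[-2L,b]$ with $\eta=A\log K/K$. Inside the ellipse, $\mathrm{Re}\,t\le b+L\eta^2$, so $|\varphi|\le CK$. The approximation error is at most $CK^{2-A}$. The polynomial is bounded by 2 on $[-2L,-L]$, so the absolute values of its coefficients sum to at most $C^K=n^{o(1)}$. Hence

$$\Big|\int\varphi\,d(Q-Q')\Big|\le CK^{-2d/r-1}+n^{-1/4+o(1)}.$$

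Together with (17), this proves (i).

(ii) Put $K=\lceil3\log n/\log\log n\rceil$ and $a=(\log K)^2/(8K^2)$. Fix $\zeta\in C^\infty[0,2]$ with $\zeta(x)=\cos2\pi x$ on $[0,1/2]$, $|\zeta|\le1$ on $[0,1]$, and $\zeta(x)=x$ on $[1,2]$. For a small constant $c_1$, both

$$\mu_0(x)=c_1\zeta(x_1),\qquad\mu_1(x)=c_1\zeta((1+a)x_1)$$

belong to $\mathcal H(s,L)$. With $T_j$ the Chebyshev polynomials, put

$$t_j=\int_1^{1+a}T_j(t)\,dt,\qquad q(x)=\Big(2t_0+4\sum_{j=1}^Kt_j\cos2\pi jx\Big)\mathbf 1_{[0,1/2]}(x).$$

For $j\le K$, we have $0\le t_j\le ae^{K\sqrt{2a}}=a\sqrt K$. Thus $\sup|q|\le6aK^{3/2}\to0$, and $\int q=a$. Pair $\mu_0$ with the admissible design density $(1+q(x_1))/(1+a)$, and $\mu_1$ with the uniform design.

Orthogonality of the cosines gives, for $0\le j\le K$,

$$\mathbb E_0T_j(\mu_0(X)/c_1)=\frac1{1+a}\Big(\int_0^1T_j(\zeta(x))\,dx+t_j\Big)=\mathbb E_1T_j(\mu_1(X)/c_1).$$

The first $K$ moments therefore agree. Expanding the shifted normal density in Hermite polynomials, and using $\mathbb E|\mathrm{He}_j(Z)|\le\sqrt{j!}$, yields

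$$\int|f_0-f_1|\le2\sum_{j>K}\frac{(L/\sigma)^j}{\sqrt{j!}}=n^{-3/2+o(1)}.$$

So the total variation distance between the two laws of $(Y_1,\dots,Y_n)$ tends to zero.

On the other hand, $\mu_0\le c_1$, whereas $\mu_1(X)\ge c_1(1+a/2)$ with probability at least $a/4$. Hence

$$\log\{f_1(y)/f_0(y)\}\ge c_1\beta a/2+\log a-O(1).$$

Here $\log a\ge-2\log K$ and $ay_n^\circ\asymp\log K$. The right side diverges for $y\ge Cy_n^\circ$ with $C$ large. The argument of Lemma 2(i), applied to the responses, proves (ii). ♢

**Lemma 3.** *Let $k\ge\log^2n$. On an event determined by the covariates, with probability tending to one, each cube contains at most $Ck$ observations and*

$$\sup|\bar\mu-\mu|\le Ch^s,\qquad\mathbb E_Xe^{u\xi(x)}\le e^{Cu^2/k}\quad\text{for all }x\text{ and }|u|\le k. \tag{18}$$

*Moreover, $\sup|\xi|=O_p(\sqrt{\log n/k})$. When $\sigma$ is unknown, $\hat\sigma-\sigma=O_p(\epsilon_n)$.*

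*Proof.* On a cube $A$, let $b_A(x)$ be the vector of monomials of degree at most $\ell$, in coordinates rescaled to $[0,1]^d$. The expectation of $k^{-1}\sum_{X_i\in A}b_A(X_i)b_A(X_i)^T$ has eigenvalues bounded away from zero and infinity. By Bernstein's inequality for the entries, the same holds for all these matrices outside an event of probability $Cne^{-ck}$.

Thus each $\hat\mu(x)$ has at most $Ck$ nonzero weights, each at most $C/k$ in absolute value. The weights reproduce polynomials of degree at most $\ell$, so Taylor's formula gives the first part of (18). The second follows from $\mathbb Ee^{t\varepsilon}\le e^{Ct^2}$ for bounded $t$.

On each cube, $\sup|\xi|$ is bounded by a constant times the maximum over a fixed number of interpolation points. The claim about $\sup|\xi|$ follows from (18) and a union bound.

Finally, the residual sum of squares is the quadratic form of an orthogonal projection with trace at least $n/2$. Before clipping, $\hat\sigma^2$ has conditional bias $O((\log^2n/n)^{2s/d})$ by (18), and conditional variance $O(1/n)$ because $\mathbb E\varepsilon^4<\infty$. ♢

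**Lemma 4.** *Fix $J\ge1$. Suppose $k\ge\log^2n$, and that $\lambda^2/k$, $\lambda h^s$ and $y\lambda\epsilon_n$ are bounded. Then*

$$\frac{\hat f_Y(y)}{f_Y(y)}-1=O_p\Big\{\omega+\lambda\min(\omega,k^{-1/2})+\lambda h^s\min(1,\lambda^{s/r}h^s)+(\lambda^2/k)^{J/2}+y\lambda\epsilon_n\Big\}.$$

*Proof.* Work on the event in Lemma 3, and first use the true $\sigma$. Write $G_i=\sum_{j<J}\kappa_{ij}g^{(j)}$, and let a subscript $i$ on $\mu,\bar\mu,\hat\mu,\xi$ denote evaluation at $X_i$.

For $W_j=n^{-1}\sum_iw^j(X_i)$, Lemma 1(iii) gives

$$W_1=O_p(1),\qquad W_1-1=O_p(\omega),\qquad W_2=O_p(n\omega^2).$$

By (18), $g(\bar\mu_i)\asymp g(\mu_i)$, and for each fixed $j$ and $C$,

$$\mathbb E_X\big(|\xi_i|^je^{C\lambda|\xi_i|}\big)=O(k^{-j/2}). \tag{19}$$

*Bias from the noise.* Definition (4) says that

$$\sum_{j=0}^q\kappa_{ij}\frac{\mathbb E_X\xi_i^{q-j}}{(q-j)!}=\mathbf 1\{q=0\}.$$

Induction gives $|\kappa_{ij}|\le Ck^{-j/2}$. Expand each $g^{(j)}(\bar\mu_i+\xi_i)$ with remainder of order $J-j$. The derivatives of orders $1,\dots,J-1$ cancel in expectation. Lemma 1(i) and (19) give

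$$\mathbb E_XG_i(\hat\mu_i)=g(\bar\mu_i)\big[1+O\{(\lambda^2/k)^{J/2}\}\big].$$

*Variance.* Since $|G_i'|\le C\lambda g$, (19) bounds the conditional standard deviation of $G_i(\hat\mu_i)$ by $C\lambda k^{-1/2}g(\mu_i)$. Different cubes are conditionally independent. Hence

$$\mathrm{Var}_X\frac{\hat f_Y(y)}{f_Y(y)}\le\frac{C\lambda^2}k\sum_A\Big(\frac1n\sum_{X_i\in A}w(X_i)\Big)^2\le C\lambda^2\min\Big(\frac{W_1^2}k,\frac{W_2}n\Big).$$

*Bias from smoothing.* Let $S_n=\sum_i\{g(\bar\mu_i)-g(\mu_i)\}/\{nf_Y(y)\}$. Lemma 1(i) gives $|S_n|\le C\lambda h^sW_1$. When $\lambda^{1/r}h\le1$, we improve this using least squares orthogonality, as in Donald and Newey (1994).

On a cube $A$ with lower corner $x_0$, consider

$$v\mapsto\frac{g'(\mu(x_0+\lambda^{-1/r}v))}{\lambda g(\mu(x_0))},\qquad v\in[0,\lambda^{1/r}h]^d.$$

This is a composition of two maps. The inner map, $v\mapsto\lambda\{\mu(x_0+\lambda^{-1/r}v)-\mu(x_0)\}$, has bounded $s$-Hölder norm. The outer map, $t\mapsto g'(\mu(x_0)+t/\lambda)/\{\lambda g(\mu(x_0))\}$, has bounded derivatives on bounded sets by Lemma 1(i). The composition therefore has bounded $s$-Hölder norm.

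It follows that, on $A$, $g'\circ\mu$ is within $C\lambda^{1+s/r}h^sg(\mu(x_0))$ of a polynomial of degree at most $\ell$. Also $g\circ\mu\asymp g(\mu(x_0))$ there. The residuals $\bar\mu_i-\mu_i$ in $A$ are orthogonal to that polynomial. The linear Taylor term of $S_n$ is thus $O(\lambda^{1+s/r}h^{2s}W_1)$. The remainder is $O(\lambda^2h^{2s}W_1)$, which is no larger since $s\ge r$.

*Unknown scale.* The coefficient $\kappa_{ij}$ is homogeneous of degree $j$ in $\sigma$. Lemma 1(i) therefore gives $|\partial_\sigma G_i|\le Cy\lambda g$. With $t=y\lambda|\hat\sigma-\sigma|$, substituting $\hat\sigma$ changes the relative error by at most

$$Cte^{Ct}\,\frac1{nf_Y(y)}\sum_ig(\hat\mu_i)=O_p(y\lambda\epsilon_n),$$

by Lemma 3 and (19). Adding these four contributions to $W_1-1$ proves the lemma. ♢

**Lemma 5.** *If $k\ge\log^2n$, then*

$$\log\frac{\check f_Y(y)}{f_Y(y)}=O_p\Big\{1+\lambda h^s+\min\Big(\frac{\lambda^2}k,\lambda\sqrt{\frac{\log n}k}\Big)+y\lambda\epsilon_n\Big\}.$$

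*Proof.* Let $\pi$ be the probability measure with Lebesgue density proportional to $g\circ\mu$. We have $\int g(\mu(x))dx\asymp f_Y(y)$. Also, $\int e^{-Z}d\pi\ge1/\int e^Zd\pi$ for any bounded function $Z$. Lemma 1(i) and (18) give

$$\Big|\log\frac{\check f_Y(y)}{f_Y(y)}\Big|\le C\big(1+\lambda h^s+\iota y\lambda|\hat\sigma-\sigma|\big)+\log\int e^{C\lambda|\xi|}d\pi.$$

The last term is at most $C\lambda\sup|\xi|=O_p(\lambda\sqrt{\log n/k})$. If $\lambda\le\sqrt{k\log n}$, then $C\lambda\le k$, so (18) and Markov's inequality also bound it by $O_p(1+\lambda^2/k)$. This is exactly the range in which $\lambda^2/k$ is the smaller entry of the minimum. ♢
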